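# How much of a stream can a self-join sketch skip?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The skipped sketches of Bhattacharyya, Madeira, Muthukrishnan and Ye save time by passing only some updates to a large sketch. The other updates touch only a small summary. For self-join size, this gave an approximation ratio of about 4. We ask how much can be skipped when the answer must be within a factor $1\pm\varepsilon$.

We consider any algorithm that sees every update and has $s$ bits of fast memory, and we count its accesses to a large slow memory. Take $n$ insertions from a polynomial domain of size at least $n^3$, constant failure probability, and $C\log^4 n\le s\le c\min\{n,\varepsilon^{-2}\}$ for suitable constants $C,c$. We prove that the optimal number of accesses is
$$\min\Big\{n,\ \frac{\sqrt n}{\varepsilon}+\frac1{s\varepsilon^4}\Big\}$$
up to polylogarithmic factors. In particular, at $\varepsilon=n^{-1/4}$ a sketch of $O(\sqrt n)$ words suffices, yet a polylogarithmic summary leaves nearly $n$ accesses necessary. The matching algorithm ends its phases according to their $L_2$ norm.

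## 1. Introduction

A monitor on a fast link can update a few registers for every packet, but it may be unable to visit a large table that often. Bhattacharyya, Madeira, Muthukrishnan and Ye [3] therefore split a stream into a *sketched* part, which updates the table, and a *skipped* part, which updates a constant-size summary.

Self-join size is their hardest application. Their rule skips while the skipped weight is at most about the $L_2$ norm of the sketched part, and it guarantees a ratio of roughly 4. On $n$ distinct items it skips only $O(\sqrt n)$ updates. They also try richer summaries, such as a distinct count, without guarantees.

There are three natural ways to improve on this.

**Better summaries.** The skipped part could be summarized by any small data structure.

**Better decisions.** The choice to skip could be randomized, and could depend on the item.

**Feedback.** The large table could tell the summary which items to look for. ■

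Space lower bounds do not limit these options, because the table is large. Sampling lower bounds do not limit them either, because the summary sees every item. We allow all three at once. Our contributions, for constant failure probability and a polynomial domain of size at least $n^3$, are the following.

1. We show that $s\le c\min\{n,\varepsilon^{-2}\}$ bits of fast memory force $\Omega(\min\{n,1/(s\varepsilon^4)\})$ bits of traffic to slow memory. Thus, on long streams, memory times traffic is at least of the order of $\varepsilon^{-4}$, the *square* of the number of counters in a sketch. This is our main lower bound.

2. We extend the space lower bound of Braverman and Zamir [5] to algorithms with slow memory. This gives the term $\sqrt n/\varepsilon$, and it charges only for writes.

3. For $s\ge C\log^4 n$ in the same range, we give an algorithm that matches these bounds up to polylogarithmic factors. It handles weighted insertions in any order.

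Section 2 fixes notation, and Section 3 gives the model and the tradeoff. The lower bounds are in Section 4 and the algorithm is in Section 5. Earlier work is discussed in Section 6, and deletions in Section 7.

## 2. Preliminaries

A stream has at most $n$ updates $(i_t,c_t)$, where $i_t\in[N]$ and $c_t$ is a positive integer. Let $V_t[i]$ be the total count of item $i$ after $t$ updates, and let $V$ be the final vector. Its $L_1$ and $L_2$ norms are $|V|$ and $\|V\|$. The self-join size is $F=\|V\|^2$.

We assume that $N$, $|V|$ and $1/\varepsilon$ are bounded by a known polynomial in $n$. A word has $w=\Theta(\log n)$ bits, and $\tilde O,\tilde\Theta$ hide powers of $w$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants. Entropy $H$, mutual information $I$ and divergence $\mathrm{KL}$ are in nats.

**Standard sketches.** The AMS sketch [1] estimates $F$ within $1\pm\varepsilon$, with constant failure probability, using $O(\varepsilon^{-2})$ words.

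We also use a *coarse sketch*, which consists of an AMS sketch and a CountSketch [6] of constant accuracy. It occupies $O(w)$ words, including its seed. For a fixed vector $x$ and item $i$, it estimates $\|x\|$ and $x[i]$ within $0.01\|x\|$, with any desired inverse polynomial failure probability. It therefore supports a *dominance test*, which accepts $i$ if $x[i]^2\ge\|x\|^2/2$ and rejects $i$ if $x[i]\le\|x\|/3$.

## 3. Skipping Schemes

A *scheme* has $s\ge1$ bits of fast memory and a word-addressed slow memory, initially zero. It sees every update, and does not know when the stream will end. An *access* reads or writes one word of slow memory. An update is *sketched* if it causes an access, and *skipped* otherwise.

An *$\varepsilon$-scheme* outputs a value in $(1\pm\varepsilon)F$ with probability at least $2/3$ on each fixed stream. Its *cost* $K$ is the maximum, over streams, of the expected number of accesses. The algorithms of [3] fit this architecture with $s=O(w)$.

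In the lower bounds, a scheme also gets a clock, a read-only random string, and unlimited computation and scratch space within each update. Our algorithm needs none of these extras. Put
$$\Phi=\min\Big\{n,\ \frac{\sqrt n}{\varepsilon}+\frac1{s\varepsilon^4}\Big\}.$$

**Theorem 1.** *Let $N\ge n^3$ and $s\le c\min\{n,\varepsilon^{-2}\}$. Every $\varepsilon$-scheme has cost $\Omega(\Phi/w)$, even for unit counts. If also $s\ge Cw^4$, there is an $\varepsilon$-scheme of cost $\tilde O(\Phi)$.*

PROOF. Theorem 4 gives $Kw=\Omega(\min\{n,1/(s\varepsilon^4)\})$. If this minimum is $n$, the lower bound follows. Otherwise $Kw=\Omega(1/(s\varepsilon^4))=\Omega(\varepsilon^{-2})$, and Theorem 6 then gives $Kw=\Omega(\sqrt n/\varepsilon)$.

For the upper bound, use the cheaper of Theorem 10 and exact counting, which costs $O(n)$. ■

**Example 1.** Let $\varepsilon=n^{-1/4}$ and $s=n^\alpha$, with $0<\alpha<1/2$ fixed. The optimal cost is $\tilde\Theta(n^{1-\alpha})$ up to $\alpha=1/4$. It then stays at $\tilde\Theta(n^{3/4})$ for all larger $\alpha<1/2$. At $s=C\sqrt n\log n$ the whole AMS sketch fits, and the cost is zero. ■

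## 4. Lower Bounds

In this section counts are 1 and $N\ge n^3$. Our hard streams use at most $n$ independent uniform items. These are all distinct except with probability at most $1/n$.

### 4.1. Counting Items That Do Not Fit

The hard stream starts by announcing $d$ frequent items, too many for the fast memory. Their later occurrences are scattered among items that occur once. To estimate $F$, a scheme must count these occurrences nearly to within their standard deviation.

We first analyze one block of $d$ updates. For $0<\rho\le1$, define a distribution on $[q]^2$, with uniform marginals, by
$$\mu(x,y)=\frac{a_{xy}}{q(q+\rho)},\qquad a_{xy}=1+\rho\,\mathbf 1[x=y].$$
Two players hold $X,Y\in[q]^d$. Under $P$, the pairs $(X_i,Y_i)$ are independent with law $\mu$. Under $Q$, the vectors $X,Y$ are independent and uniform. The next proof follows the method of [9, 14], with a one-coordinate estimate suited to $\mu$.

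**Lemma 2.** *Let $0<\gamma\le1/4$ and $q\ge1/\gamma$. The transcript $\Pi$ of any deterministic two-party protocol satisfies*
$$\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi})\le\frac{\rho^2}{q}\Big(3\gamma d+\frac{8H_P(\Pi)}{\gamma^4}\Big).$$

PROOF. Information quantities are taken under $P$. For a law $\nu$ on $[q]^2$, let $I(\nu)$ be the mutual information between its two coordinates.

*Reduction to one coordinate.* The chain rule gives
$$I(X;Y)=\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi})+\mathbf E\,\mathrm{KL}(P_{Y|X\Pi}\|Q_{Y|X\Pi}).$$
The inputs with a given transcript form a rectangle, so $Q_{Y|X\Pi}$ depends only on $\Pi$. The last term is therefore at least $I(X;Y\mid\Pi)$.

Put $W_i=(\Pi,X_{<i},Y_{>i})$. Then
$$I(X;Y\mid\Pi)=\sum_i I(X_i;Y\mid\Pi,X_{<i})\ge\sum_i I(X_i;Y_i\mid W_i).$$
Let $\nu_i$ be the conditional law of $(X_i,Y_i)$ given $W_i$. We obtain
$$\mathrm{KL}(P_{X\Pi}\|Q_{X\Pi})\le\sum_i\mathbf E\,[I(\mu)-I(\nu_i)].\tag{1}$$

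Given $X_{\le i}$ and $Y_{\ge i}$, the vectors $X_{>i}$ and $Y_{<i}$ are independent, with laws that do not depend on $(X_i,Y_i)$. By the rectangle property, each $\nu_i$ thus has the form
$$\nu(x,y)\propto\alpha(x)\beta(y)\mu(x,y),\qquad\alpha,\beta\ge0.$$
For such a law, define
$$\Delta(\nu)=\mathbf E_{y\sim\nu}\mathrm{KL}(\nu_{X|y}\|\mu_{X|y})+\mathbf E_{x\sim\nu}\mathrm{KL}(\nu_{Y|x}\|\mu_{Y|x}).$$
For $\nu=\nu_i$, the first term has expectation
$$I(X_i;\Pi\mid X_{<i},Y_{\ge i})\le I(X_i;\Pi\mid X_{<i},Y),$$
by independence of the pairs. The right sides sum to at most $H(\Pi)$. The second term is symmetric, so
$$\sum_i\mathbf E\,\Delta(\nu_i)\le2H(\Pi).\tag{2}$$
By (1) and (2), it suffices to prove
$$I(\mu)-I(\nu)\le\frac{\rho^2}q\Big(3\gamma+\frac{4\Delta(\nu)}{\gamma^4}\Big).\tag{3}$$

*One coordinate.* The function $\varphi(a,b)=a\ln(a/b)-a+b$ is nonnegative and homogeneous of degree one. Let
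$$J(g)=\min_{u,v>0}\sum_{x,y\in[g]}\varphi(a_{xy},u_xv_y).$$
The product measure closest in divergence to a given measure is the one with the same marginals. Here it is $u_xv_y=1+\rho/g$. Hence
$$J(g)=g\psi(\rho)-g^2\psi(\rho/g),\qquad\psi(z)=(1+z)\ln(1+z)-z.$$
Since $0\le\psi(z)\le z^2/2$ for $z\ge0$,
$$g\psi(\rho)-\rho^2/2\le J(g)\le g\psi(\rho).$$
In particular, $I(\mu)=J(q)/(q(q+\rho))\le\rho^2/(2q)$. This proves (3) when $\Delta(\nu)>\gamma^4/8$.

Now suppose $\Delta(\nu)\le\gamma^4/8$. Choose $y$ with $\mathrm{KL}(\nu_{X|y}\|\mu_{X|y})\le\gamma^4/8$, and scale $\alpha$ so that $\nu(x|y)=\alpha(x)\mu(x|y)$. Pinsker's inequality and $\mu(x|y)\ge1/(2q)$ give
$$\frac1q\sum_x|\alpha(x)-1|\le\gamma^2.$$
Scale $\beta$ in the same way, and write $\nu=\alpha\beta\mu/Z$. As $\mu$ has uniform marginals and $\mu\le2/q^2$, we have $Z\le1+2\gamma^2+2\gamma^4\le1+\gamma$.

The set $G=\{x:\alpha(x),\beta(x)\ge1-\gamma\}$ has size $g\ge(1-2\gamma)q$. In the sum
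$$I(\nu)=\sum_{x,y}\varphi\big(\nu(x,y),\nu_X(x)\nu_Y(y)\big),$$
keep only the terms in $G\times G$. Factor $\alpha(x)\beta(y)/(Zq(q+\rho))$ out of each. What remains has the form $\varphi(a_{xy},u_xv_y)$, so
$$I(\nu)\ge\frac{(1-3\gamma)J(g)}{q(q+\rho)}.$$
It follows that
$$I(\mu)-I(\nu)\le\frac{5\gamma q\psi(\rho)+\rho^2/2}{q^2}\le\frac{3\gamma\rho^2}q,$$
which proves (3). ■

**The stream.** Choose independent uniform *keys* $e_1,\dots,e_d\in[N]$. For $j=1,\dots,q^2$, draw independent pairs $(X^j,Y^j)$, either all from $P$ or all from $Q$.

For each $j$ and $i$, form a table $\sigma^j_i:[q]\to[N]$. Set $\sigma^j_i(X^j_i)=e_i$, and fill the other entries independently and uniformly.

The stream begins with $q$ copies of every key. Then come $q^2$ blocks, where block $j$ is
$$\sigma^j_1(Y^j_1),\ \dots,\ \sigma^j_d(Y^j_d).$$
The length is at most $2dq^2$. We take $\rho=\sqrt{\kappa/(dq)}$, where $\kappa\ge2500$ is an absolute constant fixed below.

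**Lemma 3.** *Suppose $d\ge Cs$, $q\ge C$, $dq\le\varepsilon^{-2}$ and $2dq^2\le n$. Under $P$, any $\varepsilon$-scheme makes $\Omega(dq^2/w)$ expected accesses during the blocks.*

PROOF. The hypotheses give $50\varepsilon\le\rho\le1$, once $C$ is large in terms of $\kappa$.

*The scheme distinguishes $P$ from $Q$.* Let $M_i$ count the blocks $j$ with $X^j_i=Y^j_i$. Barring accidental collisions,
$$F=\sum_i\big[(q+M_i)^2+q^2-M_i\big]=\sum_i\big[2q^2+2qM_i+M_i(M_i-1)\big].$$
The $M_i$ are independent binomials with $q^2$ trials. Their mean is $q$ under $Q$, and lies in $[(1+\rho/2)q,\,2q]$ under $P$. So the mean of the displayed sum is larger under $P$ by at least $\rho dq^2$. Both means are at most $10dq^2$.

The second and fourth central moments of $M_i$ are $O(q)$ and $O(q^2)$. The sum therefore has variance
$$O(dq^3)=O\big((\rho dq^2)^2/\kappa\big).$$
Fix $\kappa$ so that the sum is within $\rho dq^2/4$ of its mean with probability $0.99$. The two resulting ranges lie below $11dq^2$ and are at least $\rho dq^2/2$ apart. Since $\varepsilon\le\rho/50$, a correct estimate separates them. Thus the two laws of the output have total variation distance at least $1/4$, and divergence at least $1/8$.

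*Simulation.* A coordinator knows all the tables, all the $X^j$, and the random string. Call this information $A$. It holds the slow memory and runs the scheme on the initial copies of the keys.

Player $j$ knows $\sigma^j$, $Y^j$ and the random string. It receives the fast state, runs block $j$, sends each access to the coordinator to be served, and returns the fast state. Let $\Pi_j$ be this conversation, encoded without ambiguity about where it ends. The coordinator then computes the output.

If $K_0$ is the expected number of accesses in the blocks under $P$, the expected total length of the conversations is
$$B\le3sq^2+O(K_0w).$$

The law of $A$ is the same under $P$ and $Q$. By data processing and the chain rule,
$$\frac18\le\sum_j\mathbf E_P\,\mathrm{KL}\big(P_{\Pi_j|A,\Pi_{<j}}\,\|\,Q_{\Pi_j|A,\Pi_{<j}}\big).\tag{4}$$
Given $(A,\Pi_{<j})$, the vector $Y^j$ has law $\mu^{\otimes d}(\cdot\mid X^j)$ under $P$ and is uniform under $Q$.

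Fix $j$. Let $R_j$ consist of the random string, the tables $\sigma^j$, the pairs $(X^{j'},Y^{j'})$ for $j'\ne j$, and the independently filled entries of the other tables. For every value of $X^j$, the tables $\sigma^j$ are uniform. Hence $R_j$ is independent of $(X^j,Y^j)$.

Moreover, $(R_j,X^j)$ determines the keys, and therefore $A$ and $\Pi_{<j}$. For fixed $R_j$, the conversation $\Pi_j$ is thus a deterministic protocol on inputs $X^j,Y^j$. Term $j$ of (4) is the average over $R_j$ of the divergence in Lemma 2 for this protocol.

Entropy is at most expected length, so
$$\frac18\le\frac{\rho^2}q\Big(3\gamma dq^2+\frac{8B}{\gamma^4}\Big)=\kappa\Big(3\gamma+\frac{8B}{\gamma^4dq^2}\Big).$$
Taking $\gamma=1/(48\kappa)$ gives $B\ge\gamma^4dq^2/(128\kappa)$. For large $C$, the term $3sq^2$ is at most half of this bound. Hence $K_0w=\Omega(dq^2)$. ■

**Theorem 4.** *If $N\ge n^3$ and $s\le c\min\{n,\varepsilon^{-2}\}$, every $\varepsilon$-scheme has*
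$$Kw=\Omega\big(\min\{n,\ 1/(s\varepsilon^4)\}\big).$$

PROOF. Apply Lemma 3 with $d=\lceil Cs\rceil$ and
$$q=\Big\lfloor\min\big\{1/(d\varepsilon^2),\ \sqrt{n/(2d)}\big\}\Big\rfloor.$$
For small $c$, we have $q\ge C$. ■

### 4.2. Remembering the Distant Past

We now adapt the multi-scale argument of [5]. At each time lag, a scheme must retain information about the items seen that long ago. Slow memory can hold this information cheaply only for long lags.

Let $n'=\lfloor n/2\rfloor$, and run the scheme on independent uniform items $X_1,\dots,X_{n'}$. Let $S_t$ be the fast state after update $t$, and let $\Pi_t$ be the time-stamped list of writes so far. We condition on the random string throughout. Then $Z_t=(S_t,\Pi_t)$ is a function of $Z_{t-1}$ and $X_t$.

For $u\le t$, put
$$a(u,t)=I(X_u;Z_t\mid X_{<u}).$$
By data processing, $a(u,t)$ is nonincreasing in $t$. The next lemma is essentially the single-scale step of [5]. We include a direct proof in the form that we need.

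**Lemma 5.** *There is a constant $c_1>0$ such that, for $\varepsilon\le1/32$ and every integer $\ell\in[\sqrt n/\varepsilon,\ n/16]$, an $\varepsilon$-scheme satisfies*
$$\sum_{u\le n'-\ell}a(u,u+\ell)\ge\frac{c_1n}{\varepsilon^2\ell}.$$

PROOF. Set
$$q=\Big\lfloor\frac n{4\ell}\Big\rfloor,\qquad d=\Big\lceil\frac{64\varepsilon^2n}{q^2}\Big\rceil,\qquad M=\Big\lfloor\frac\ell d\Big\rfloor,\qquad p=\Big\lfloor\frac12\sqrt{\frac nd}\Big\rfloor.$$
Then $d\le2^{13}\varepsilon^2\ell^2/n\le\ell$. Consequently $M\ge n/(2^{14}\varepsilon^2\ell)$ and $p\ge\frac14\sqrt{n/d}$.

Divide the first $2\ell q$ positions into $q$ rounds of length $2\ell$. In the first half of each round, mark $M$ disjoint slots of length $d$. Draw a uniform string $Y\in[N]^d$. In the *null* case, leave $X$ unchanged. In the *planted* case, overwrite an independent uniform slot of each round with $Y$. In both cases, append $p$ copies of $Y$. The total length is at most $n$.

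Barring accidental collisions, the null stream has $F=n'+dp^2\le n$. Planting adds at least $2dpq\ge4\varepsilon n$. So the laws of
$$(Y,Z_{2\ell},Z_{4\ell},\dots,Z_{2\ell q})$$
in the two cases, taken jointly with the random string, have total variation distance at least $1/4$.

Given $Y$, these states form a Markov chain in either case. Let $\Lambda_j$ be the ratio of the planted to the null transition probability in round $j$. Put $\xi_j=\sqrt{\Lambda_j}-1$ and $\zeta=\sum_j\mathbf E\,\xi_j^2$, with expectations in the null case.

Since $\mathbf E[\Lambda_j\mid\text{past}]=1$, we have $\mathbf E[\xi_j\mid\text{past}]=-\frac12\mathbf E[\xi_j^2\mid\text{past}]$. Splitting $\sum_j\xi_j$ into a martingale and its drift gives $\mathbf E|\sum_j\xi_j|\le\sqrt\zeta+\zeta/2$. Also,
$$\Big(1-\prod_j\Lambda_j\Big)_+\le2\Big|\sum_j\xi_j\Big|+4\sum_j\xi_j^2.$$
This is trivial if $\sum_j\xi_j^2>1/4$. Otherwise it follows from $1-z\le-\ln z$ and from $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The expectation of the left side is the total variation distance. Thus $1/4\le2\sqrt\zeta+5\zeta$, and $\zeta\ge1/100$.

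Next, $\mathbf E\,\xi_j^2$ is an expected squared Hellinger distance. It is at most the expected divergence of the planted transition from the null one. The planted transition is an average over slots, so convexity gives
$$\mathbf E\,\xi_j^2\le\frac1M\sum_{\text{slots in round }j}I(X_{\rm slot};Z_{2\ell j}\mid Z_{2\ell(j-1)}).$$
Let $E_j$ be the first half of round $j$. By independence of the slots, the sum is at most
$$I(X_{E_j};Z_{2\ell j}\mid Z_{2\ell(j-1)})=\sum_{u\in E_j}a(u,2\ell j)\le\sum_{u\in E_j}a(u,u+\ell).$$
The equality holds because earlier rounds affect round $j$ only through $Z_{2\ell(j-1)}$. Summing over $j$ gives $\sum_u a(u,u+\ell)\ge M/100$. ■

**Theorem 6.** *Let $N\ge n^3$ and $\varepsilon\le1/32$. For every $s$, an $\varepsilon$-scheme that makes at most $K$ expected writes, and any number of reads, satisfies*
$$Kw+\varepsilon^{-2}\ge c\,\frac{\sqrt n}\varepsilon\,\exp(-C\varepsilon^2s).$$

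PROOF. Let $B=H(\Pi_{n'})=O(Kw+1)$. Define
$$b(u)=I(X_u;\Pi_{n'}\mid X_{<u}),\qquad f(u,t)=I(X_u;S_t\mid X_{<u},\Pi_t).$$
Since $\Pi_{n'}$ determines $\Pi_t$, we have $a(u,t)\le b(u)+f(u,t)$. The chain rule gives $\sum_ub(u)\le B$ and $\sum_{u\le t}f(u,t)\le s$.

Put
$$\ell_0=\lceil\sqrt n/\varepsilon\rceil,\qquad\ell_1=\frac{\min\{1/16,\ c_1/2\}\,n}{1+\varepsilon^2B}.$$
For each integer $\ell\in[\ell_0,\ell_1]$, Lemma 5 gives
$$\sum_uf(u,u+\ell)\ge\frac{c_1n}{\varepsilon^2\ell}-B\ge\frac{c_1n}{2\varepsilon^2\ell}.$$
Summing over $\ell$ yields
$$sn\ge\frac{c_1n}{2\varepsilon^2}\ln\frac{\ell_1}{\ell_0}.$$
This also holds trivially when $\ell_1<\ell_0$. Rearranging proves the theorem. ■

Setting $K=0$ recovers the bound $s=\Omega(\varepsilon^{-2}\log(\varepsilon^2n))$ of [5], for $\varepsilon^2n$ above a large constant.

### 4.3. The Number of Sketched Updates

The lower bounds also limit skipping when a sketched update may do any amount of work.

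**Corollary 7.** *If $N\ge n^3$ and $s\le c\min\{n,\varepsilon^{-2}\}$, every $\varepsilon$-scheme sketches $\Omega(\Phi/(s+w))$ updates in expectation on some stream.*

PROOF. Describe a sketched update by its time, its item and the preceding fast state. This takes $O(s+w)$ bits.

In Lemma 3, let the player send this description. The coordinator executes the update and returns the new fast state. In Section 4.2, let $\Pi_t$ list these descriptions, which determine the slow memory by replay. Both proofs then hold with $Kw$ replaced by $s+w$ times the expected number of sketched updates. Combine them as in Theorem 1. ■

For a summary of $O(1)$ words, as in [3], accuracy $\varepsilon\le n^{-1/4}$ therefore requires sketching $\Omega(n/\log^2n)$ updates.

## 5. A Matching Skipped Sketch

We build two unbiased estimates $U,U'$ of $V$ and return $\langle U,U'\rangle$. Sampling is accurate enough for light items. A heavy item is counted in fast memory during randomly chosen phases. Its chance of being counted is high if it has been frequent so far, or if it is frequent within the current phase. The geometric mean of these two guarantees produces the term $1/(s\varepsilon^4)$.

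### 5.1. The Data Structure

Let $Cw^4\le s\le\varepsilon^{-2}$. For now, assume we know a number $\Gamma$ with $\|V\|/4\le\Gamma\le\|V\|$. Choose a power of two $r=\Theta(s/w^4)$, and set
$$\eta=\frac\varepsilon{50},\qquad k=\Big\lceil\Big(\frac{Cw^2}{r\eta^2}\Big)^2\Big\rceil,\qquad T=\eta\Gamma,\qquad\tau=\frac\Gamma{\sqrt k}.$$
Let $\theta$ be the largest power of two, possibly fractional, that is at most $T/(Cw)$. Let $p_t=\min\{1,c_t/\theta\}$.

**The guide.** With probability $p_t$, update $t$ adds $c_t/p_t$ to a counter $g[i_t]$ in slow memory. An item is *promoted* once its counter reaches $T$.

**Phases.** A coarse sketch in fast memory follows the current phase. If an update raises the estimated $L_2$ norm above $\tau$, it is a *closing* update. It ends the phase and belongs to no phase. Let $x_b$ be the count vector of phase $b$.

A non-closing update is *late* if its item was promoted before it arrived. Otherwise it is *early*.

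The estimates $U$ and $U'$ share the guide, the phases and the coarse-sketch seeds. Everything else is done twice, independently. We describe $U$, which is kept in slow memory.

**The tree.** Let $m=\lceil\log_2N\rceil$ and regard items as elements of $\mathrm{GF}(2^m)$. Let $h(i)=ai$, where $a$ is uniform and nonzero. Item $i$ lies in the nodes of a binary tree named by the prefixes of $h(i)$. Two distinct items share their depth-$\ell$ node with probability at most $2^{-\ell}$, and they never share a leaf.

For each node, slow memory records the promoted item in it with the largest $g$, if there is one. The item recorded at the start of a phase is the node's *champion* for that phase.

At the start of each phase, choose $r$ independent uniform root-to-leaf paths. For each node on these paths, fast memory holds the champion, the number of paths through the node, and a coarse sketch of the phase restricted to the node.

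For a non-closing update $t$, let $j_t$ be the least depth at which $i_t$ either is its node's champion or passes its node's dominance test. The test includes update $t$. We define $j_t$ as though all nodes had sketches, so it does not depend on the paths. Let $\lambda_t$ be the number of paths through the node so found, and put
$$\omega_t=2^{j_t}\lambda_t/r.$$
Fast memory can compute $\omega_t$ by descending along $h(i_t)$. If it leaves the stored nodes before finding a qualifying one, then $\omega_t=0$.

**Update Procedure:** On $(i_t,c_t)$, do the following in order.

1. If the update is closing, add $c_t$ to $U[i_t]$ and *flush*: add the accumulators of promoted items to $U$, and discard all accumulators.
2. If it is not closing, update the node sketches. If $\omega_t>0$, add $c_t\omega_t$ to an accumulator for $i_t$ in fast memory. Also toss a fresh coin with success probability $p_t$. On success, look up $i_t$, and add $c_t/p_t$ to $U[i_t]$ if it is not promoted.
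3. Update the guide. If this promotes $i_t$, reset its accumulator to zero.
4. If the update was closing, start a new phase.

**Query Procedure:** Flush both copies and return $\langle U,U'\rangle$. This inner product is maintained incrementally as entries change. ■

Thus closing updates enter $U$ exactly, early updates enter by independent sampling, and a late update contributes $c_t\omega_t$.

### 5.2. Accuracy Analysis

Every coarse-sketch query concerns an interval of the stream, possibly restricted to a node. Given $h$, there are only polynomially many such queries. So all answers meet their error bounds except with probability $0.01$. We analyze the process in which any answer outside its error bound is replaced by the exact value. We may then fix the seeds arbitrarily.

Each phase has
$$\|x_b\|^2\le4\tau^2\le4F/k.\tag{5}$$
A phase together with its closing update has norm at least $\tau/2$. These vectors are nonnegative and sum to at most $V$, so their squared norms sum to at most $F$. Hence there are at most $64k+1$ phases.

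The counter $g[i]$ at time $t$ has mean $V_t[i]$, and its non-deterministic summands lie in $\{0,\theta\}$. By Bernstein's inequality and a union bound, with probability $0.99$ we have
$$|g[i]-V_t[i]|\le\tfrac12\max\{V_t[i],T\}$$
for all $i$ and $t$. Fix guide coins with this property. Then, at every time $t$:

- an unpromoted item has $V_t[i]<2T$;
- a promoted item has $V_t[i]\ge T/2$ and $V_t[i]/2\le g[i]\le2V_t[i]$.

In particular, at most $4F/T^2\le64/\eta^2$ items are ever promoted.

The remaining randomness makes $U$ and $U'$ independent and identically distributed. Since $\mathbf E[\omega_t\mid h]=1$, we have $\mathbf EU=V$.

**Lemma 8.** *Let $t$ be a late update of item $i$. Let $y$ be the count of $i$ before its phase, and let $z_t$ be its count within the phase through time $t$. Then*
$$\mathbf E\,2^{j_t}\le(m+1)\frac{4F}{kz_t^2}.$$
*If $i$ was promoted before the phase, then also $\mathbf E\,2^{j_t}\le(m+1)\,16F/y^2$.*

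PROOF. The dominance test accepts at a leaf, so $j_t\le m$ and
$$\mathbf E\,2^{j_t}=1+\sum_{\ell<m}2^\ell\Pr[j_t>\ell].$$
If $j_t>\ell$, the squared phase counts of the other items in the depth-$\ell$ node sum to more than $z_t^2$. By (5) and Markov's inequality, this has probability at most $2^{-\ell}\cdot4F/(kz_t^2)$.

If $i$ was promoted before the phase, then $j_t>\ell$ also requires its node to contain another promoted item $i'$ with $g[i']\ge g[i]$ at the start of the phase. Such an item has count at least $y/4$, so there are at most $16F/y^2$ candidates. The probability is therefore at most $2^{-\ell}\cdot16F/y^2$.

Both $4F/(kz_t^2)$ and $16F/y^2$ are at least 1, and the bounds follow. ■

**Lemma 9.** $\mathrm{Var}\langle U,U'\rangle\le110\,\eta^2F^2$.

PROOF. Let $\Sigma$ be the covariance matrix of $U$. The sampling coins are independent of each other and of the weights $\omega_t$. Weights in different phases are uncorrelated, since given $h$ they are independent with mean 1. Within one phase,
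$$\mathrm{Cov}(\omega_t,\omega_{t'})=\frac1r\,\mathbf E\Big[2^{\min(j_t,j_{t'})}\,\mathbf 1[\text{their nodes are nested}]-1\Big].\tag{6}$$

*Off-diagonal entries.* For distinct items, the first term inside the expectation is at most
$$\sum_{\ell\le m}2^\ell\,\mathbf 1[\text{the items share their depth-}\ell\text{ node}].$$
So (6) has absolute value at most $(m+1)/r$. Off the diagonal, $|\Sigma|$ is thus bounded entrywise by $\frac{m+1}r\sum_bx_bx_b^{\mathsf T}$. By (5) and nonnegativity,
$$\Big\|\sum_bx_bx_b^{\mathsf T}\Big\|_{\rm Fr}^2=\sum_{b,b'}\langle x_b,x_{b'}\rangle^2\le\frac{4F}k\Big\|\sum_bx_b\Big\|^2\le\frac{4F^2}k.$$
The off-diagonal part of $\Sigma$ therefore has Frobenius norm at most $2(m+1)F/(r\sqrt k)\le\eta^2F$.

*Late updates of one item.* By (6), these contribute variance at most
$$\frac2r\sum_tc_tz_t\,\mathbf E\,2^{j_t}.$$
In phases that begin after the item's promotion, both bounds of Lemma 8 apply. A minimum is at most a geometric mean, so
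$$z_t\min\Big\{\frac{4F}{kz_t^2},\frac{16F}{y^2}\Big\}\le\min\Big\{\frac{4F}{kz_t},\frac{8F}{\sqrt k\,y}\Big\}\le\frac{16F}{\sqrt k\,(y+z_t)}=\frac{16F}{\sqrt k\,V_t[i]}.$$
At most one phase contains the promotion, and there we use the bound $4F/(kz_t)$.

The sum of $c_t/V_t[i]$ over the item's updates is at most $1+\ln|V|$. The same holds for the sum of $c_t/z_t$ within one phase. The late variance is therefore at most
$$\frac{40(m+1)(1+\ln|V|)\,F}{r\sqrt k}\le\eta^2F.$$

*Early updates of one item.* An early update has variance at most $\theta c_t$, and variance zero if $c_t\ge\theta$. Just before its last early update, the item has count below $2T$. These updates thus contribute at most $\theta\min\{V[i],3T\}$.

*Conclusion.* We have shown that
$$\Sigma_{ii}\le\theta\min\{V[i],3T\}+\eta^2F\cdot\mathbf 1[i\text{ is ever promoted}].$$
As $\theta\le T\le\eta\sqrt F$, each diagonal entry is at most $4\eta^2F$. The diagonal has Euclidean norm at most $\theta\sqrt F+(8/\eta)\eta^2F\le9\eta F$.

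So $\Sigma$ has operator norm at most $5\eta^2F$ and Frobenius norm at most $10\eta F$. By independence of $U$ and $U'$,
$$\mathrm{Var}\langle U,U'\rangle=2V^{\mathsf T}\Sigma V+\|\Sigma\|_{\rm Fr}^2\le110\,\eta^2F^2.\qquad■$$

### 5.3. Access & Space Analysis

**Theorem 10.** *For $Cw^4\le s\le\varepsilon^{-2}$, there is an $\varepsilon$-scheme for weighted insertions with $s$ bits of fast memory and cost*
$$\tilde O\Big(\frac{\sqrt n}\varepsilon+\frac1{s\varepsilon^4}\Big).$$

PROOF. Given a valid $\Gamma$, Lemma 9 and Chebyshev's inequality bound the probability of an error above $\varepsilon F$ by $110/2500<0.05$.

A phase stores $O(rw)$ nodes, each using $O(w)$ words. Every accumulator belongs to the champion of a stored node, or to an item that passed the test of one.

While a node's norm lies in $[2^a,2^{a+1})$, an item that passes has count above $2^a/3$. Counts only grow, so at most 36 distinct items pass during this period. Each node therefore accounts for $O(w)$ accumulators. In total, fast memory holds $O(rw^2)$ words.

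Loading champions and flushing take $O(rw^2)$ accesses per phase. Over all phases this is $O(krw^2)=\tilde O(1/(s\varepsilon^4))$.

A successful coin costs $O(w)$ accesses, including maintenance of the node records. Since $|V|\le\sqrt n\,\|V\|$, the expected number of successful coins is
$$O(|V|/\theta)=O(w\sqrt n/\varepsilon).$$

To remove the assumption on $\Gamma$, run one instance for each of the $O(w)$ relevant powers of two. Stop an instance if it exceeds the above space bound, or 100 times the above access bound. At query time, a coarse sketch of the whole stream selects a valid $\Gamma$. By Markov's inequality, the selected instance exceeds its access budget with probability at most $0.01$.

The total fast memory is $O(rw^4)$ bits, which is at most $s$ for a suitable constant in $r$. All failure probabilities sum to less than $1/3$. ■

## 6. Related Work

The architecture that we study, and the idea of ending phases by norms, come from [3]. Without slow memory, the space complexity of self-join estimation is given by [1, 5] and, for very small $\varepsilon$, by [8]. The dependence on the failure probability is treated in [18].

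Section 4.2 takes its planted strings, final test and summation over lags from [5]. Its Hellinger step plays the role of Jayram's inequality [12]. What we add there is the separation of written information from fast-memory information.

The closest cost measure is that of Jayaram, Woodruff and Zhou [11], who count state changes and leave reads free. For the second moment, with domain size and stream length of order $n$, they prove bounds of $\Omega(\sqrt n)$ and $\sqrt n\cdot\mathrm{poly}(\log n,1/\varepsilon)$. Their algorithm also has small total space. It checks every update against a stored sample, and their model has no freely writable memory, so it does not give a tradeoff in $s$.

Algorithms that see only a random sample of the stream are studied in [16], with lower bounds following from [15, 4]. Those lower bounds do not cover a summary that sees the skipped items.

Lemma 2 uses the interactive data-processing method of [9, 14]. Liu [13] proves a related bound for sparse binary sources. Reducing a coordinator problem to its two-party links follows [17, 20]. Woodruff and Zhang [19] prove a bound of about $k/\varepsilon^2$ for the second moment with $k$ sites. That bound cannot hold on inputs as short as ours: with $k=q^2$ and $\varepsilon^{-2}=dq$ it equals $dq^3$, while our stream has only $O(dq^2)$ items.

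Our algorithm draws on sample-and-hold [7], and on finding dominant items in nested subsamples [10, 2]. To our knowledge, neither the term $1/(s\varepsilon^4)$ nor an algorithm attaining the tradeoff has appeared before.

## 7. Concluding Remarks & Extensions

Theorem 1 determines, up to polylogarithmic factors and within its range of $s$, how much slow-memory traffic any form of skipping can save for self-join size. The authors of [3] suggest extending skipping to deletions. In that setting the number of accesses must be nearly linear.

**Corollary 11.** *Let $N\ge n^3$ and $s\le c\min\{n,\varepsilon^{-2}\}$. If counts may be $\pm1$, every $\varepsilon$-scheme has cost $\Omega(n/w)$, even when $V_t\ge0$ at all times.*

PROOF. Use the stream of Lemma 3 with $d=\lceil Cs\rceil$ and $q=\lceil C\rceil$. Concatenate $\lfloor n/(4dq^2)\rfloor$ independent copies drawn from $P$, each followed by the deletion of all its items.

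The stream could end just before any of these rounds of deletions. So the proof of Lemma 3 applies to each copy, with the earlier copies fixed and run by the coordinator. Each copy costs $\Omega(dq^2/w)$ expected accesses, and summing gives the result. ■

Our algorithm minimizes accesses. It does not achieve constant time per skipped update, and it may occupy about as many slow words as it accesses. We do not know whether the same cost is attainable with $\tilde O(\varepsilon^{-2})$ words in total. We also leave open whether the exponential decay in Theorem 6 is tight for $s$ between $\varepsilon^{-2}$ and $\varepsilon^{-2}\log n$.

## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. In *STOC*, 1996.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] S. Bhattacharyya, A. Madeira, S. Muthukrishnan, and T. Ye. How to scalably and accurately skip past streams. In *ICDE Workshops*, 2007.

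[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.

[5] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025.

[6] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[7] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[8] N. Green-Maimon and O. Zamir. Tight bounds for low-error frequency moment estimation and the power of multiple passes. In *ICALP*, 2026.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[10] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[11] R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. In *PODS*, 2024.

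[12] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *RANDOM*, 2009.

[13] J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Trans. Inf. Theory*, 2023.

[14] J. Liu, P. Cuff, and S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

[15] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS*, 2023.

[16] A. McGregor, A. Pavan, S. Tirthapura, and D. P. Woodruff. Space-efficient estimation of statistics over sub-sampled streams. *Algorithmica*, 74(2):787–811, 2016.

[17] J. M. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. In *SODA*, 2012.

[18] W. Swartworth, D. P. Woodruff, and S. Zhou. High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

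[19] D. P. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. In *STOC*, 2012.

[20] D. P. Woodruff and Q. Zhang. An optimal lower bound for distinct elements in the message passing model. In *SODA*, 2014.
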